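\documentclass[reqno]{amsart}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\BC}{{\mathbb C}}
\newcommand{\BR}{{\mathbb R}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cK}{{\mathcal K}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cU}{{\mathcal U}}
\newcommand{\cX}{{\mathcal X}}
\newcommand{\cY}{{\mathcal Y}}
\newcommand{\bP}{{\mathbf P}}
\newcommand{\bR}{{\mathbf R}}
\newcommand{\bS}{{\mathbf S}}
\newcommand{\bU}{{\mathbf U}}
\newcommand{\bDe}{{\boldsymbol\Delta}}
\newcommand{\ep}{\varepsilon}
\newcommand{\hmu}{\widehat\mu}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

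\title[A universal bound for nonrepeated blocks]{Structured singular value
versus diagonal scaling for nonrepeated blocks: a universal bound for
noncommutative uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The diagonal scaling bound $\hmu$ can exceed the complex structured singular
value by an arbitrarily large factor, even when no uncertainty block is
repeated. The two agree once the uncertain parameters are replaced by
noncommuting operators on a sufficiently large space, whose dimension in the
known theorems is infinite or grows with the structure. We show that for
nonrepeated blocks a fixed dimension gives a universal bound. Let $\mu_k$ be
the structured singular value with $k\times k$ matrices as parameters. For any
number of nonrepeated full complex blocks, of any rectangular sizes, we prove
that $\hmu\le 9\mu_2$ and $(1-10/\sqrt k)\,\hmu^{\,2}\le\mu_k^2$.
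Consequently, when the parameters range over a unital $C^*$-algebra, the gap is
bounded over all such structures if and only if the algebra is noncommutative.
For the same structures we obtain a Bounded Real Lemma that is tested only on
$2\times2$ matrices, at the cost of the factor $9$. The bounds extend to
countably many finite-dimensional nonrepeated blocks. If arbitrary repetitions
are allowed, no fixed $k$ gives a finite bound.
\end{abstract}

\maketitle

\section{Introduction}\label{S:intro}

The structured singular value of Doyle \cite{Doyle} and Safonov \cite{Safonov}
measures the smallest block diagonal perturbation that makes a feedback loop
singular. For an $N\times N$ complex matrix $M$ and $N$ independent scalar
parameters it is
$$
\mu(M)=\frac1{\inf\{\|\Delta\|\colon \Delta\text{ diagonal},\
1\in\sigma(M\Delta)\}}.
$$
What one computes in practice is the upper bound
$$
\hmu(M)=\inf\{\|DMD^{-1}\|\colon D\succ0\text{ diagonal}\},
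$$
which is given by a linear matrix inequality. Both definitions extend to full
matrix blocks. With at most three such blocks $\mu=\hmu$ (see \cite{PD}).
However, the ratio of the two quantities is not bounded.

\begin{theorem}[Treil \cite{Treil}]\label{T:Treil}
For every $C>0$ there is a square complex matrix $M$ with
$\hmu(M)>C\mu(M)$ for the diagonal structure.
\end{theorem}

The gap disappears when the parameters are allowed to be arbitrary operators on
$\ell^2$. This goes back to Megretski-Treil \cite{MT}, Shamma \cite{Shamma}
and Paganini \cite{Paganini}; see also \cite{DP}. Ball, Groenewald and ter
Horst \cite[Theorem 3.2]{BGtH} proved it for all finite structures with
rectangular and repeated blocks, and presented it as an instance of a
commutative statement that becomes true in the free noncommutative setting.
Bercovici, Foias and Tannenbaum \cite{BFT} had shown that matrices of the same
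size as $M$ already suffice as parameters; a version for nonrepeated
rectangular blocks is \cite[Theorem 6.1]{BGtH}.

These results raise the question of how much noncommutativity is needed. Write
$\mu_k(M)$ for the structured singular value of $I_k\otimes M$ when each
parameter is a $k\times k$ matrix. For the diagonal structure,
$$
\mu=\mu_1\le\mu_2\le\cdots\le\mu_N=\hmu .
$$
A lower bound for $\mu_k$ amounts to a solution of rank at most $k$ of a
semidefinite program with one constraint per block. General rank reduction
theorems therefore apply, both exact ones (Barvinok \cite{Barvinok}; see
\cite{Troeng} for an application to $\mu$) and approximate ones (So-Ye-Zhang
\cite{SYZ}). To bound the ratio by a constant, they require $k$ to grow at
least like the logarithm of the number of blocks.

We show that for nonrepeated blocks the unbounded part of the gap lies
entirely between $k=1$ and $k=2$. Our Main Result (Theorem \ref{T:main})
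states that
\begin{equation}\label{intro}
\mu_2(M)\le\hmu(M)\le9\,\mu_2(M),\qquad
\Big(1-\frac{10}{\sqrt k}\Big)\hmu(M)^2\le\mu_k(M)^2
\end{equation}
for every $M$ and every structure of nonrepeated full complex blocks,
regardless of their number and sizes. For the diagonal structure the first
estimate has an elementary formulation: {\em if $\|DMD^{-1}\|\ge9$ for all
positive diagonal $D$, then there are $x,x'\in\BC^N$, not both zero, with}
$$
|(Mx)_i|^2+|(Mx')_i|^2\ge|x_i|^2+|x_i'|^2\qquad(i=1,\dots,N).
$$
By Theorem \ref{T:Treil}, the statement with a single vector is false whatever
constant replaces $9$. Thus, for nonrepeated blocks, the failure of
commutativity alone makes diagonal scaling accurate up to a universal factor
(Theorem \ref{T:algebra}). Some restriction on repetitions is necessary
(Remark \ref{R:repeated}). We do not claim that the constant $9$ or the rate
$k^{-1/2}$ is optimal.

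The proof maximizes a barrier function over a region that is bounded when
$\mu_k(M)<1$, and examines the second variation at the maximum. The
difficulty is that the barrier has unbounded curvature, so that a few blocks
close to the boundary can outweigh all the others. Two observations remove it.
First, after averaging over the four quaternion units, which act on $\BC^2$
and commute with $I_2\otimes M$, the second variation takes the form of a
small gain inequality for a closed loop, however close to the boundary the
blocks are. Second, a small gain inequality can be transposed, and the
transposed inequality involves only the reciprocal of the curvature.

Several ingredients have precedents. Comparing low-rank second-order critical
points with a semidefinite program is the method of Burer-Monteiro \cite{BM};
dimension-free estimates of this kind, for problems with a prescribed
diagonal, are due to Mei, Misiakiewicz, Montanari and Oliveira \cite{MMMO}.
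The reduction to a pointwise inequality for a homogeneous special function is
in the spirit of Burkholder \cite{Burkholder}. Averages of a Hessian over
quaternionic lines underlie quaternionic plurisubharmonicity \cite{Alesker}.
None of these results is used in the proof of \eqref{intro}, which is
self-contained.

The paper has five further sections. Section \ref{S:prelim} collects two facts
from linear algebra. Section \ref{S:graph} describes the uncertainty
structures and states the Main Result, which is proved in Section
\ref{S:proof}. Section \ref{S:BRL} derives a Bounded Real Lemma and treats
infinitely many blocks. Section \ref{S:algebra} concerns parameters taken from
a $C^*$-algebra.

\section{Preliminaries on quaternion units and duality}\label{S:prelim}

We regard a complex Hilbert space also as a real one, with inner product
$(x,x')=\operatorname{Re}\langle x,x'\rangle$. The adjoint of a real-linear
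map $T$ with respect to the real inner products is denoted by $T^\dagger$. If
$T$ is complex-linear, then $T^\dagger=T^*$. The Euclidean norm on $\BR^4$ is
written $|\cdot|$.

For even $k$ define unitary operators on $\BC^k=\BC^2\otimes\BC^{k/2}$ by
$$
\gamma_0=I,\quad
\gamma_1=\begin{bmatrix}i&0\\0&-i\end{bmatrix}\otimes I,\quad
\gamma_2=\begin{bmatrix}0&1\\-1&0\end{bmatrix}\otimes I,\quad
\gamma_3=\gamma_1\gamma_2 .
$$
Then $\gamma_i^*\gamma_j$ is skew-adjoint for $i\ne j$. For a
finite-dimensional complex Hilbert space $\cH$ we also write $\gamma_j$ for
$\gamma_j\otimes I_\cH$. Given a unit vector $u\in\BC^k\otimes\cH$, define the
real-linear map
$$
J_u\colon\BC^k\otimes\cH\to\BR^4,\qquad
J_ux=\big((\gamma_ju,x)\big)_{j=0}^3 .
$$
Let $\cE=\{e_1,ie_1,\dots,e_k,ie_k\}$ be the standard real orthonormal basis
of $\BC^k$.

\begin{proposition}\label{P:units}
We have $J_uJ_u^\dagger=I$, so that $J_u^\dagger J_u$ is a real orthogonal
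projection. Moreover,
\begin{equation}\label{average}
\frac1{2k}\sum_{e\in\cE}|J_u(e\otimes h)|^2\le\frac2k\|h\|^2
\qquad(h\in\cH).
\end{equation}
\end{proposition}

\begin{proof}
By skew-adjointness, the four vectors $\gamma_ju$ are orthonormal for the real
inner product. This is the first assertion. For any unit vector
$x=\sum_ie_i\otimes x_i$ we have
$$
\sum_{e\in\cE}(x,e\otimes h)^2=\sum_i|\langle x_i,h\rangle|^2\le\|h\|^2 .
$$
Summing over $x=\gamma_0u,\dots,\gamma_3u$ gives \eqref{average}.
\end{proof}

The next proposition expresses that a closed loop and its adjoint have the
same gain.

\begin{proposition}\label{P:dual}
Let $\cX,\cY$ be finite-dimensional real Hilbert spaces, let
$T\colon\cX\to\cY$ and $K\colon\cY\to\cX$ be linear, and let $\Sigma$ and
$\Theta$ be positive definite operators on $\cX$ and $\cY$, respectively.
Suppose that
\begin{equation}\label{primal}
(\Theta Ta,Ta)\le\big(\Sigma(a-KTa),a-KTa\big)\qquad(a\in\cX).
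\end{equation}
Then for every $w\in\cY$, with $z=T^\dagger w$,
\begin{equation}\label{dual}
(\Sigma^{-1}z,z)\le\big(\Theta^{-1}(w-K^\dagger z),w-K^\dagger z\big).
\end{equation}
\end{proposition}

\begin{proof}
If $a=KTa$, then \eqref{primal} gives $Ta=0$ and hence $a=0$. So $I-KT$ is
invertible, and we can choose $a$ with $a-KTa=\Sigma^{-1}z$. Let $L$ and $R$
be the left and right sides of \eqref{dual}. By \eqref{primal},
$(\Theta Ta,Ta)\le L$. The Cauchy-Schwarz inequality now yields
$$
L=(a-KTa,z)=(Ta,w-K^\dagger z)\le L^{1/2}R^{1/2}.
$$
Thus $L\le R$.
\end{proof}

\section{The graph formalism in multiplicity one}\label{S:graph}

\subsection{The uncertainty structure}\label{S:structure}
In \cite{BGtH} a structure is encoded by a bipartite graph, each of whose
components is complete and carries a multiplicity. When all multiplicities are
one, the graph enters only through its set $\bP$ of components and the numbers
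of source and range vertices in each. Accordingly, by a {\em multiplicity-one
structure} we mean a pair of decompositions
$$
\cH_\bS=\bigoplus_{p\in\bP}\cH_{\bS,p},\qquad
\cH_\bR=\bigoplus_{p\in\bP}\cH_{\bR,p}
$$
into nonzero finite-dimensional complex Hilbert spaces. The set $\bP$ is
finite except in Subsection \ref{S:infinite}. For $k\ge1$ put
$$
\bDe_k=\Big\{\bigoplus_{p\in\bP}W_p\colon
W_p\in\cL(\BC^k\otimes\cH_{\bR,p},\BC^k\otimes\cH_{\bS,p})\Big\}.
$$
For $M\in\cL(\cH_\bS,\cH_\bR)$ let $M^{(k)}=I_k\otimes M$ and
\begin{align}
\mu_k(M)&=\frac1{\inf\{\|\Delta\|\colon\Delta\in\bDe_k,\
1\in\sigma(M^{(k)}\Delta)\}},\label{muk}\\
\hmu(M)&=\inf\{\|D_\bR MD_\bS^{-1}\|\colon d_p>0\text{ for }p\in\bP\}.
\label{muhat}
\end{align}
Here $D_\bS=\bigoplus_pd_pI_{\cH_{\bS,p}}$ and
$D_\bR=\bigoplus_pd_pI_{\cH_{\bR,p}}$, and $\mu_k(M)=0$ if the set in
\eqref{muk} is empty. Recall that $1\in\sigma(M^{(k)}\Delta)$ if and only if
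$1\in\sigma(\Delta M^{(k)})$. Padding $\Delta$ with zeros, and using that the
scalings intertwine every $\Delta$, we get
$$
\mu_k(M)\le\mu_{k+1}(M)\le\hmu(M).
$$
The $p$-th component of a vector $x$ is denoted by $x_p$.

\begin{proposition}\label{P:vectors}
Let $\rho>0$.
\begin{enumerate}
\item $\mu_k(M)\ge\rho$ if and only if there is a nonzero
$y\in\BC^k\otimes\cH_\bS$ with $\|(M^{(k)}y)_p\|\ge\rho\|y_p\|$ for all $p$.
\item If $\hmu(M)\ge\rho$, then there are finitely many vectors
$h^l\in\cH_\bR$, not all zero, such that
\begin{equation}\label{certificate}
\sum_l\|(M^*h^l)_p\|^2\ge\rho^2\sum_l\|h^l_p\|^2\qquad(p\in\bP).
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
Both statements are standard. For (1), the infimum in \eqref{muk} is attained
when it is finite. Also, the stated inequalities hold exactly when
$y=\Delta M^{(k)}y$ for some $\Delta\in\bDe_k$ with $\|\Delta\|\le1/\rho$.

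For (2), consider the compact convex set of all tuples
$$
\big(\tr(P_{\cH_{\bS,p}}M^*WM)-\rho^2\tr(P_{\cH_{\bR,p}}W)\big)_{p\in\bP},
\qquad W\succeq0,\quad\tr W=1 .
$$
If it meets the nonnegative orthant, write $W=\sum_lh^l(h^l)^*$ to obtain
\eqref{certificate}. Otherwise, separation gives $t_p\ge0$ with
$\sum_pt_pc_p<0$ for all tuples $(c_p)$ in the set. By compactness we may take
all $t_p>0$. With $d_p=t_p^{-1/2}$ this says that
$MD_\bS^{-2}M^*\prec\rho^2D_\bR^{-2}$, whence $\hmu(M)<\rho$.
\end{proof}

\subsection{Main Result}

\begin{theorem}[Main Result]\label{T:main}
For every finite multiplicity-one structure and every
$M\in\cL(\cH_\bS,\cH_\bR)$ we have
\begin{equation}\label{main2}
\mu_2(M)\le\hmu(M)\le9\,\mu_2(M),
\end{equation}
and, for every $k\ge1$,
\begin{equation}\label{maink}
\Big(1-\frac{10}{\sqrt k}\Big)\hmu(M)^2\le\mu_k(M)^2\le\hmu(M)^2 .
\end{equation}
\end{theorem}

\begin{remark}\label{R:reduct}
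By homogeneity, the inequality $\lambda\hmu\le\mu_k$ follows from the
implication
\begin{equation}\label{reduction}
\mu_k(M)<1\quad\Longrightarrow\quad\hmu(M)<1/\lambda .
\end{equation}
It suffices to prove \eqref{reduction} in the following two cases:
\begin{enumerate}
\item[(a)] $k=2$ and $\lambda=1/9$;
\item[(b)] $k\ge100$ is even and $\lambda=(1-9.5/\sqrt k)^{1/2}$.
\end{enumerate}
Indeed, \eqref{maink} is trivial for $k\le100$. For odd $k>100$ it follows
from $\mu_k\ge\mu_{k-1}$ and $9.5/\sqrt{k-1}\le10/\sqrt k$.
\end{remark}

\section{Structured singular value versus diagonal scaling: a second-variation
argument}\label{S:proof}

Throughout this section $k$ is even and $0<\ep<1$.

\subsection{The barrier function}
Let $y$ and $f$ belong to two spaces of the form $\BC^k\otimes\cH$, possibly
of different dimensions. For $\|y\|<\|f\|$ put
\begin{equation}\label{psi}
\psi(y,f)=\|f\|\Big(1-\frac\ep\tau\Big),\qquad\text{where}\quad
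\tau=1-\frac{\|y\|^2}{\|f\|^2}\in(0,1].
\end{equation}
This function is smooth and homogeneous of degree one. Its second variation
involves the functions
\begin{equation}\label{ABq}
\begin{gathered}
A(\tau)=\frac3{16}\Big(2-3\ep+\frac\ep\tau\Big),\qquad
B(\tau)=\frac12-\frac{3\ep}{2\tau}+\frac\ep{\tau^2},\\
q(\tau)=\sqrt{1-\tau}\,\Big(1-\frac{3\tau}4\Big).
\end{gathered}
\end{equation}
For $0<\tau\le1$ we have $0\le q\le1$ and
\begin{equation}\label{positive}
A\ge\frac38(1-\ep)>0,\qquad
B-A=\frac{1-\ep}8+\ep\Big(\frac1\tau-1\Big)\Big(\frac1\tau-\frac{11}{16}\Big)>0 .
\end{equation}

\begin{lemma}\label{L:hessian}
Write $y=\|y\|u$ and $f=\|f\|v$ with unit vectors $u,v$, where $u$ is
arbitrary if $y=0$. Define
$$
Q(a,b)=\frac18\sum_{j=0}^3\frac{d^2}{dt^2}\Big|_{t=0}
\psi(y+t\gamma_j^*a,\,f+t\gamma_j^*b).
$$
Then, with $\alpha=J_ua$ and $\beta=J_vb$,
\begin{equation}\label{Q}
\|f\|\,Q(a,b)=B\big(\|b\|^2-|\beta|^2\big)+A|\beta|^2
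-\frac\ep{\tau^2}\big(\|a\|^2-|\alpha|^2\big)
-\frac\ep{\tau^3}|\alpha-q\beta|^2 .
\end{equation}
\end{lemma}

\begin{proof}
By homogeneity we may assume $\|f\|=1$. Put $r=\|y\|=\sqrt{1-\tau}$ and
$g=\beta-r\alpha\in\BR^4$. Along the $j$-th line,
$\psi=F^{1/2}-\ep F^{3/2}G^{-1}$, where
\begin{align*}
F&=\|f+t\gamma_j^*b\|^2=1+2t\beta_j+t^2\|b\|^2,\\
G&=F-\|y+t\gamma_j^*a\|^2=\tau+2tg_j+t^2(\|b\|^2-\|a\|^2).
\end{align*}
Up to terms of order $t^3$,
\begin{align*}
F^{1/2}&=1+t\beta_j+\tfrac12t^2(\|b\|^2-\beta_j^2),\\
F^{3/2}&=1+3t\beta_j+\tfrac32t^2(\|b\|^2+\beta_j^2),\\
G^{-1}&=\frac1\tau-\frac{2tg_j}{\tau^2}
+t^2\Big(\frac{4g_j^2}{\tau^3}-\frac{\|b\|^2-\|a\|^2}{\tau^2}\Big).
\end{align*}
Now $Q$ is the average over $j$ of the coefficient of $t^2$ in $\psi$. Hence
$$
Q=B\|b\|^2-\frac\ep{\tau^2}\|a\|^2
-\Big(\frac18+\frac{3\ep}{8\tau}\Big)|\beta|^2
+\frac{3\ep}{2\tau^2}\,\beta\cdot g-\frac\ep{\tau^3}|g|^2 .
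$$
Substituting $g=\beta-r\alpha$ and $r^2=1-\tau$ gives
\begin{align*}
Q={}&B\big(\|b\|^2-|\beta|^2\big)
-\frac\ep{\tau^2}\big(\|a\|^2-|\alpha|^2\big)
-\frac\ep{\tau^3}|\alpha|^2+\frac{2\ep q}{\tau^3}\,\alpha\cdot\beta\\
&+\Big(\frac38-\frac{15\ep}{8\tau}+\frac{5\ep}{2\tau^2}
-\frac\ep{\tau^3}\Big)|\beta|^2 .
\end{align*}
Since $q^2=1-\frac52\tau+\frac{33}{16}\tau^2-\frac9{16}\tau^3$, the last
coefficient equals $A-\ep q^2/\tau^3$. This proves \eqref{Q}.
\end{proof}

\subsection{The dual inequality at a maximum}
To keep $f$ away from zero we add one coordinate to each range block. Put
$\cH^+_{\bR,p}=\cH_{\bR,p}\oplus\BC$ and $\cH_\bR^+=\bigoplus_p\cH^+_{\bR,p}$.
Let $T$ be the operator $M^{(k)}$ viewed as a map from $\BC^k\otimes\cH_\bS$
into $\BC^k\otimes\cH^+_\bR$.

\begin{lemma}\label{L:key}
Assume that $\mu_k(M)<1$, and let $\pi_p>0$ for $p\in\bP$. Then there are
numbers $s_p>0$ and $\tau_p\in(0,1]$, and unit vectors
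$u_p\in\BC^k\otimes\cH_{\bS,p}$ and $v_p\in\BC^k\otimes\cH^+_{\bR,p}$, such
that
\begin{gather}
\sum_{p\in\bP}\pi_ps_p\Big(1-\frac\ep{\tau_p}\Big)>0,\label{value}\\
\sum_{p\in\bP}\frac{s_p}{\pi_p}E_p(w)\le0
\qquad(w\in\BC^k\otimes\cH_\bR^+).\label{key}
\end{gather}
Here, with $z=T^*w$,
\begin{equation}\label{Ep}
\begin{aligned}
E_p(w)={}&\frac{\tau_p^2}\ep\big(\|z_p\|^2-|J_{u_p}z_p|^2\big)
+\frac{\tau_p^3}\ep|J_{u_p}z_p|^2\\
&-\frac{\|w_p\|^2-|J_{v_p}w_p|^2}{B(\tau_p)}
-\frac{|J_{v_p}w_p-q(\tau_p)J_{u_p}z_p|^2}{A(\tau_p)} .
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
Choose $\xi\in\BC^k\otimes\cH_\bR^+$ so that each $\xi_p$ is a unit vector in
the added summand $\BC^k\otimes\BC$. For $y\in\BC^k\otimes\cH_\bS$ put
$f=Ty+\xi$, so that $\|f_p\|^2=\|(M^{(k)}y)_p\|^2+1$. The set
$$
\Omega=\{y\colon\|y_p\|<\|f_p\|\text{ for all }p\in\bP\}
$$
is open and contains $0$. It is also bounded. Indeed, if $y^{(n)}\in\Omega$
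and $\|y^{(n)}\|\to\infty$, then a limit point of $y^{(n)}/\|y^{(n)}\|$ is a
unit vector $y$ with $\|y_p\|\le\|(M^{(k)}y)_p\|$ for all $p$. By Proposition
\ref{P:vectors}(1), this contradicts $\mu_k(M)<1$.

Define on $\Omega$ the smooth function
$$
\Phi(y)=\sum_{p\in\bP}\pi_p\,\psi(y_p,f_p).
$$
Each summand is bounded above, and $\|f_p\|\ge1$. Therefore $\Phi$ tends to
$-\infty$ at the boundary of $\Omega$ and attains its maximum at some
$y\in\Omega$. At this point let $s_p=\|f_p\|$, and let $\tau_p,u_p,v_p$ and
$Q_p$ be associated with $(y_p,f_p)$ as in \eqref{psi} and Lemma
\ref{L:hessian}. Since $\Phi(y)\ge\Phi(0)=(1-\ep)\sum_p\pi_p>0$, we have
\eqref{value}.

For $a\in\BC^k\otimes\cH_\bS$, the second derivative of $\Phi$ at $y$ in each
direction $\gamma_j^*a$ is nonpositive. Since $T\gamma_j^*=\gamma_j^*T$,
averaging over $j$ gives
\begin{equation}\label{second}
\sum_{p\in\bP}\pi_p\,Q_p\big(a_p,(Ta)_p\big)\le0 .
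\end{equation}
Introduce the projections $U_p=J_{u_p}^\dagger J_{u_p}$ and
$V_p=J_{v_p}^\dagger J_{v_p}$, and the real-linear block diagonal operators
$\Sigma,\Theta,K$ with blocks
\begin{align*}
\Sigma_p&=\frac{\pi_p}{s_p}\Big(\frac\ep{\tau_p^2}(I-U_p)
+\frac\ep{\tau_p^3}U_p\Big),\\
\Theta_p&=\frac{\pi_p}{s_p}\big(B(\tau_p)(I-V_p)+A(\tau_p)V_p\big),\qquad
K_p=q(\tau_p)J_{u_p}^\dagger J_{v_p}.
\end{align*}
Both $\Sigma$ and $\Theta$ are positive definite, the latter by
\eqref{positive}. By \eqref{Q} and Proposition \ref{P:units}, inequality
\eqref{second} is exactly \eqref{primal}. Proposition \ref{P:dual} gives
\eqref{dual}, which is \eqref{key} when written out block by block.
\end{proof}

\subsection{Proof of Theorem \ref{T:main}}
Let $(k,\lambda)$ be as in case (a) or (b) of Remark \ref{R:reduct}. Suppose,
contrary to \eqref{reduction}, that $\mu_k(M)<1$ and $\hmu(M)\ge1/\lambda$.
Take vectors $h^l$ as in Proposition \ref{P:vectors}(2), with
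$\rho=1/\lambda$, and define $\pi_p\ge0$ by the first of the relations
\begin{equation}\label{weights}
\sum_l\|(M^*h^l)_p\|^2=\pi_p^2,\qquad
\sum_l\|h_p^l\|^2\le\lambda^2\pi_p^2 .
\end{equation}
The second relation is \eqref{certificate}. Not all $\pi_p$ vanish. If
$\pi_p=0$, then $h^l_p=0$ and $(M^*h^l)_p=0$ for all $l$. Deleting all such
blocks, and compressing $M$ to the remaining ones, preserves \eqref{weights}.
It does not increase $\mu_k$, since perturbations can be extended by zero. So
we may assume that all $\pi_p>0$.

Apply Lemma \ref{L:key} with these weights and with an $\ep$ to be chosen
below. Note that $T^*(e\otimes h^l)=e\otimes M^*h^l$. Put
$$
\overline E_p=\frac1{2k}\sum_{e\in\cE}\sum_lE_p(e\otimes h^l).
$$
We claim that there is a $c>0$, independent of $p$, with
\begin{equation}\label{toshow}
\overline E_p\ge c\,\pi_p^2\Big(1-\frac\ep{\tau_p}\Big)\qquad(p\in\bP).
\end{equation}
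Granting this, \eqref{key} and \eqref{value} give the contradiction
$$
0\ge\sum_{p\in\bP}\frac{s_p}{\pi_p}\overline E_p
\ge c\sum_{p\in\bP}\pi_ps_p\Big(1-\frac\ep{\tau_p}\Big)>0 .
$$
To verify \eqref{toshow} we fix $p$, write $\tau=\tau_p$, and evaluate $A,B,q$
at $\tau$.

\smallskip
\noindent{\bf Verification in case (a).}
Here $\lambda=1/9$, and we choose $\ep=8/9$ and $c=128/27$. Since $\tau\le1$
and $B\ge A$, formula \eqref{Ep} gives
$$
E_p(w)\ge\frac{\tau^3}\ep\|z_p\|^2
-\frac2A\big(\|w_p\|^2+q^2\|z_p\|^2\big).
$$
By \eqref{weights} it follows that $\overline E_p\ge\pi_p^2\Lambda$, where
$\Lambda=\tau^3/\ep-2(\lambda^2+q^2)/A$. In terms of $x=1-\tau\in[0,1)$,
$$
A=\frac{1+3x}{24\tau},\qquad q^2=\frac{x(1+3x)^2}{16},\qquad
1-\frac\ep\tau=\frac{1-9x}{9\tau},
$$
and hence
$$
\Lambda=\frac98\tau^3-\frac{16\tau}{27(1+3x)}-3\tau x(1+3x).
$$
Clearing denominators, we find
\begin{align*}
&1944\,\tau(1+3x)\Big[\Lambda-c\Big(1-\frac\ep\tau\Big)\Big]\\
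&\quad=2187(1-x)^4(1+3x)-1152(1-x)^2\\
&\qquad\quad-5832\,x(1-x)^2(1+3x)^2-1024(1-9x)(1+3x)\\
&\quad=11+429x-9954x^2+42282x^3+45927x^4-45927x^5\\
&\quad=(1-9x)^2\,(11+627x+441x^2-567x^3).
\end{align*}
The last factor is positive on $[0,1]$. This proves \eqref{toshow}.

\smallskip
\noindent{\bf Verification in case (b).}
Put $t=k^{-1/2}\le1/10$, so that $\lambda^2=1-9.5t$. We choose
$$
\ep=3t,\qquad\theta=\frac2k=2t^2,\qquad
c_0=\frac{64\,\theta}{9(1-\frac32\ep)},\qquad c=\frac53c_0 .
$$
Since $q\le1$, formula \eqref{Ep} gives
$$
E_p(w)\ge\frac{\tau^2}\ep\big(\|z_p\|^2-|J_{u_p}z_p|^2\big)
-\frac{\|w_p\|^2}B-\frac2A\big(|J_{v_p}w_p|^2+|J_{u_p}z_p|^2\big).
$$
From \eqref{average}, \eqref{weights} and $\lambda\le1$ we obtain
\begin{equation}\label{caseb}
\frac{\overline E_p}{\pi_p^2}\ge
\frac{\tau^2}\ep(1-\theta)-\frac{\lambda^2}B-\frac{4\theta}A .
\end{equation}
This time put $x=\tau/\ep$. Minimizing a quadratic in the first line below,
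and using the arithmetic-geometric mean inequality in the second, we have
\begin{align*}
B&=\frac\ep{\tau^2}\Big(1-\frac{3\tau}2+\frac{\tau^2}{2\ep}\Big)
\ge\frac\ep{\tau^2}\Big(1-\frac{9\ep}8\Big),\\
A&\ge\frac3{16}\Big(1-\frac{3\ep}2\Big)\Big(2+\frac1x\Big)
\ge\frac9{16}\Big(1-\frac{3\ep}2\Big)x^{-1/3}.
\end{align*}
Thus the right side of \eqref{caseb} is at least
$$
\ep\Big(1-\theta-\frac{\lambda^2}{1-\frac98\ep}\Big)x^2-c_0x^{1/3}.
$$
The coefficient of $x^2$ is at least $c_0$, because for $t\le1/10$
\begin{align*}
\Big(1-\frac{9\ep}8\Big)\Big(1-\theta-\frac{c_0}\ep\Big)
&\ge1-\frac{27}8t-2t^2-\frac{128}{27}\,t\cdot
\frac{1-\frac{27}8t}{1-\frac92t}\\
&\ge1-(3.375+0.2+5.75)\,t\ \ge\ \lambda^2 .
\end{align*}
Finally, the function $x^2-x^{1/3}-\frac53(1-1/x)$ is convex on $(0,\infty)$
and vanishes together with its derivative at $x=1$, so it is nonnegative.
Therefore
$$
\frac{\overline E_p}{\pi_p^2}\ge c_0\big(x^2-x^{1/3}\big)
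\ge c\Big(1-\frac1x\Big)=c\Big(1-\frac\ep\tau\Big).
$$
This proves \eqref{toshow} and completes the proof of Theorem \ref{T:main}.
\qed

\begin{remark}\label{R:scalar}
By Theorem \ref{T:Treil}, the argument must fail for $k=1$. In that case one
can average only over the two units $1$ and $i$. The computation of Lemma
\ref{L:hessian} then produces, in place of $A$, the coefficient
$$
\frac14\Big(1-\frac\ep{\tau(2-\tau)}\Big).
$$
This is negative for small $\tau$, so $\Theta$ need not be positive definite
and Proposition \ref{P:dual} does not apply.
\end{remark}

\section{A Bounded Real Lemma on matrices of fixed size, and structures with
infinitely many blocks}\label{S:BRL}

For $k\ge2$ let $C_k$ be the least constant such that $\hmu\le C_k\mu_k$ for
all finite multiplicity-one structures. Theorem \ref{T:main} shows that
$C_k\le9$ and $C_k=1+O(k^{-1/2})$.

\subsection{A Bounded Real Lemma}
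The noncommutative strict Bounded Real Lemma of Ball-Groenewald-Malakorn
\cite{BGM} derives a structured similarity to a strict contraction from bounds
at all operator arguments. In multiplicity one, $2\times2$ matrix arguments
suffice if the hypotheses are strengthened by the factor $9$. This is the case
$k=2$, $r=9$ of the next result.

\begin{theorem}\label{T:BRL}
Fix a finite multiplicity-one structure, nonzero finite-dimensional spaces
$\cU,\cY$, and a colligation matrix
$$
\bU=\begin{bmatrix}A&B\\C&D\end{bmatrix}\colon
\begin{bmatrix}\cH_\bS\\ \cU\end{bmatrix}\to
\begin{bmatrix}\cH_\bR\\ \cY\end{bmatrix}.
$$
Let $k\ge2$ and $r>0$. Assume that, for all $\Delta\in\bDe_k$ with
$\|\Delta\|\le r$, the operator $I-\Delta A^{(k)}$ is invertible and
$$
S(\Delta)=D^{(k)}+C^{(k)}(I-\Delta A^{(k)})^{-1}\Delta B^{(k)}
$$
has norm less than $1/r$. Then there are scalings $D_\bS,D_\bR$ as in
\eqref{muhat} with
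\begin{equation}\label{BRL}
\left\|\begin{bmatrix}D_\bR&0\\0&I\end{bmatrix}
\begin{bmatrix}A&B\\C&D\end{bmatrix}
\begin{bmatrix}D_\bS^{-1}&0\\0&I\end{bmatrix}\right\|<\frac{C_k}r .
\end{equation}
\end{theorem}

\begin{proof}
Adjoin $(\cU,\cY)$ to the structure as one more block. Suppose that
$\mu_k(\bU)\ge1/r$. By Proposition \ref{P:vectors}(1) there are
$(x,u)\ne0$ and $\Delta\in\bDe_k$ with $\|\Delta\|\le r$ such that
$$
x=\Delta(A^{(k)}x+B^{(k)}u),\qquad
\|u\|\le r\|C^{(k)}x+D^{(k)}u\|=r\|S(\Delta)u\| .
$$
The hypotheses force $u=0$ and then $x=0$. Hence $\mu_k(\bU)<1/r$, so
$\hmu(\bU)<C_k/r$. Normalizing the scaling of the new block to $1$ gives
\eqref{BRL}.
\end{proof}

\subsection{Infinitely many blocks}\label{S:infinite}
Now let $\bP$ be countably infinite, each block still being
finite-dimensional. We define $\mu_k$ by \eqref{muk}, using bounded block
diagonal operators $\Delta$. We define $\hmu$ by \eqref{muhat}, requiring
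$0<\inf d_p\le\sup d_p<\infty$.

\begin{theorem}\label{T:infinite}
For a countable multiplicity-one structure with finite-dimensional blocks,
every bounded $M\colon\cH_\bS\to\cH_\bR$ satisfies
$\mu_k(M)\le\hmu(M)\le C_k\,\mu_k(M)$ for all $k\ge2$. In particular,
\eqref{main2} and \eqref{maink} remain valid.
\end{theorem}

\begin{proof}
The first inequality holds as before. Take $r>0$ with $r\mu_k(M)<1$. We must
show that $\hmu(M)\le C_k/r$. The set
$\cB=\{\Delta\in\bDe_k\colon\|\Delta\|\le r\}$ is compact and metrizable in
the topology of blockwise convergence, which on $\cB$ is the strong operator
topology. For each $\Delta\in\cB$ the operator $I-\Delta M^{(k)}$ is
invertible.

We first show that the inverses are uniformly bounded. The closed sets
$$
\cB_n=\{\Delta\in\cB\colon\|(I-\Delta M^{(k)})x\|\ge\|x\|/n
\text{ for all }x\}
$$
cover $\cB$. By Baire's theorem there are $n$, a finite set $\bP_0\subset\bP$
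and $\Delta^0\in\cB$ such that $\cB_n$ contains every $\Delta\in\cB$ that
agrees with $\Delta^0$ on $\bP_0$. Suppose that
$(I-\Delta_jM^{(k)})x_j\to0$ for some $\Delta_j\in\cB$ and unit vectors $x_j$.
Along a subsequence, $\Delta_j\to\Delta$ in $\cB$ and $x_j\to x$ weakly.
Taking limits in each block gives $x=\Delta M^{(k)}x$, so $x=0$. Let
$\Delta_j'\in\cB_n$ agree with $\Delta^0$ on $\bP_0$ and with $\Delta_j$
elsewhere. The difference $\Delta_j'-\Delta_j$ involves only a fixed finite
set of coordinates, so $(\Delta_j'-\Delta_j)M^{(k)}x_j\to0$. Then
$(I-\Delta_j'M^{(k)})x_j\to0$, contradicting $\Delta_j'\in\cB_n$. Hence there
is an $L$ with $\|(I-\Delta M^{(k)})^{-1}\|\le L$ on $\cB$.

Let $M_1$ be the compression of $M$ to a finite set $\bP_1$ of blocks. If
$\Delta\in\cB$ is supported on $\bP_1$, then $I-\Delta M_1^{(k)}$ is the
restriction of $I-\Delta M^{(k)}$ to a finite-dimensional invariant subspace.
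So it too has an inverse of norm at most $L$. Fix $\delta>0$ with
$\delta^2Lr<1/r$, and apply Theorem \ref{T:BRL} to
$\left[\begin{smallmatrix}M_1&\delta I\\ \delta I&0\end{smallmatrix}\right]$.
We obtain $(d_p)_{p\in\bP_1}$ with
$$
\left\|\begin{bmatrix}D_\bR M_1D_\bS^{-1}&\delta D_\bR\\
\delta D_\bS^{-1}&0\end{bmatrix}\right\|<\frac{C_k}r .
$$
In particular $\delta r/C_k\le d_p\le C_k/(\delta r)$, independently of
$\bP_1$. Let $\bP_1$ increase to $\bP$, and pass to a subsequence along which
every $d_p$ converges. Testing on finitely supported vectors shows that the
limiting scalings satisfy $\|D_\bR MD_\bS^{-1}\|\le C_k/r$.
\end{proof}

\begin{remark}
Let $\widetilde\mu$ be defined like $\mu_k$, with $\ell^2$ in place of
$\BC^k$. Since $\mu_k\le\widetilde\mu\le\hmu$ and $C_k\to1$, we get
$\widetilde\mu=\hmu$ in the setting of Theorem \ref{T:infinite}. So the
failure for infinite graphs suggested in \cite[Remark 4.5]{BGtH} does not
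occur for these structures. For related infinite-dimensional results with
operator arguments, see Scherer-Shalit-Shamovich \cite{SSS}.
\end{remark}

\section{Uncertainty with entries in a $C^*$-algebra}\label{S:algebra}

The general formalism of \cite[Section 3.1]{BGtH} lets the parameters range
over a $C^*$-algebra. Let $\cA\subset\cL(\cK)$ be a nonzero $C^*$-algebra
containing $I_\cK$. For a finite multiplicity-one structure, define
$\mu_\cA(M)$ as in \eqref{muk}, with $I_\cK\otimes M$ in place of $M^{(k)}$
and with blocks $W_p\in\cA\otimes\cL(\cH_{\bR,p},\cH_{\bS,p})$. As before,
$\mu_\cA\le\hmu$.

\begin{theorem}\label{T:algebra}
The following conditions are equivalent:
\begin{enumerate}
\item $\cA$ is not commutative.
\item $\hmu(M)\le9\,\mu_\cA(M)$ for all finite multiplicity-one structures and
all $M$.
\item There is a $C<\infty$ such that $\hmu(M)\le C\mu_\cA(M)$ for all finite
multiplicity-one structures and all $M$.
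\end{enumerate}
Moreover, if $\cA$ has an irreducible representation of dimension at least
$k\ge2$, then one can take $C=C_k$ in {\rm(3)}.
\end{theorem}

\begin{proof}
Let $\varphi$ be an irreducible representation of dimension at least $k$, and
let $P$ be a projection of rank $k$ on its space. By Kadison's transitivity
theorem \cite[Theorem 5.2.2]{Murphy}, every selfadjoint operator agrees on the
range of $P$ with $\varphi(a)$ for some selfadjoint $a\in\cA$. Hence
restriction to this range is a unital $*$-homomorphism from the $C^*$-algebra
$\cA_0=\{a\in\cA\colon\varphi(a)P=P\varphi(a)\}$ onto $\BC^{k\times k}$.

Each $\Delta\in\bDe_k$ therefore lifts, block by block, to a perturbation
$\widetilde\Delta$ with entries in $\cA_0$ and with norm arbitrarily close to
$\|\Delta\|$. If $I-\widetilde\Delta(I_\cK\otimes M)$ is invertible, then its
inverse has entries in $\cA_0$, so $I-\Delta M^{(k)}$ is invertible. Thus
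$\mu_\cA\ge\mu_k$, which proves the last assertion. A noncommutative
$C^*$-algebra has an irreducible representation of dimension at least two, so
(1) implies (2). Clearly (2) implies (3).

If $\cA$ is commutative, then a square matrix over $\cA$ is invertible exactly
when it is invertible at every character. So $\mu_\cA=\mu_1$, and (3) fails by
Theorem \ref{T:Treil}.
\end{proof}

\begin{remark}\label{R:repeated}
If blocks may be repeated arbitrarily often, as in \cite{BGtH}, then no fixed
$k$ gives a finite bound. By the Amitsur-Levitzki theorem \cite{AL}, the
polynomial
$$
s(Z)=\sum_{\omega\in\mathfrak S_{2k}}\operatorname{sgn}(\omega)\,
Z_{\omega(1)}\cdots Z_{\omega(2k)}
$$
vanishes on $k\times k$ matrices. Realize each monomial by a chain of $2k$
states. This gives a structure of $2k$ repeated scalar blocks and a
realization $s(Z)=C(I-\Delta A)^{-1}\Delta B$ in which $\Delta A$ is always
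nilpotent. (We suppress tensoring with identities.) For $M=A+BC$, the operator
$I-\Delta M$ is invertible exactly when $I-s(Z)$ is. Hence $\mu_k(M)=0$. On
the other hand, at the $2k\times2k$ matrix units
$e_{12},e_{23},\dots,e_{2k,1}$ the matrix $s(Z)$ is diagonal with first entry
$1$. So $\hmu(M)\ge\mu_{2k}(M)\ge1$.

We do not know whether, for multiplicities at most $d$ with $d\ge2$, there are
$k$ and $C$ depending only on $d$ such that $\hmu\le C\mu_k$.
\end{remark}

\begin{thebibliography}{99}

\bibitem{Alesker} S.~Alesker, Non-commutative linear algebra and
plurisubharmonic functions of quaternionic variables, {\em Bull. Sci. Math.}
{\bf127} (2003), 1--35.

\bibitem{AL} S.A.~Amitsur and J.~Levitzki, Minimal identities for algebras,
{\em Proc. Amer. Math. Soc.} {\bf1} (1950), 449--463.

\bibitem{BGtH} J.A.~Ball, G.~Groenewald and S.~ter Horst, Bounded Real Lemma
and structured singular value versus diagonal scaling: the free noncommutative
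setting, arXiv:1408.0519.

\bibitem{BGM} J.A.~Ball, G.~Groenewald and T.~Malakorn, Bounded real lemma for
structured noncommutative multidimensional linear systems and robust control,
{\em Multidimens. Syst. Signal Process.} {\bf17} (2006), 119--150.

\bibitem{Barvinok} A.I.~Barvinok, Problems of distance geometry and convex
properties of quadratic maps, {\em Discrete Comput. Geom.} {\bf13} (1995),
189--202.

\bibitem{BFT} H.~Bercovici, C.~Foias and A.~Tannenbaum, Structured
interpolation theory, {\em Oper. Theory Adv. Appl.} {\bf47} (1990), 195--220.

\bibitem{BM} S.~Burer and R.D.C.~Monteiro, Local minima and convergence in
low-rank semidefinite programming, {\em Math. Program.} {\bf103} (2005),
427--444.

\bibitem{Burkholder} D.L.~Burkholder, Boundary value problems and sharp
inequalities for martingale transforms, {\em Ann. Probab.} {\bf12} (1984),
647--702.

\bibitem{Doyle} J.C.~Doyle, Analysis of feedback systems with structured
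uncertainties, {\em IEE Proc. D} {\bf129} (1982), 242--250.

\bibitem{DP} G.E.~Dullerud and F.~Paganini, {\em A Course in Robust Control
Theory: A Convex Approach}, Springer, New York, 2000.

\bibitem{MT} A.~Megretski and S.~Treil, Power distribution inequalities in
optimization and robustness of uncertain systems, {\em J. Math. Systems Estim.
Control} {\bf3} (1993), 301--319.

\bibitem{MMMO} S.~Mei, T.~Misiakiewicz, A.~Montanari and R.I.~Oliveira,
Solving SDPs for synchronization and MaxCut problems via the Grothendieck
inequality, {\em Proceedings of the Conference on Learning Theory}, 2017.

\bibitem{Murphy} G.J.~Murphy, {\em $C^*$-Algebras and Operator Theory},
Academic Press, Boston, 1990.

\bibitem{PD} A.~Packard and J.C.~Doyle, The complex structured singular value,
{\em Automatica} {\bf29} (1993), 71--109.

\bibitem{Paganini} F.~Paganini, {\em Sets and Constraints in the Analysis of
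Uncertain Systems}, Ph.D. thesis, California Institute of Technology, 1996.

\bibitem{Safonov} M.G.~Safonov, Stability margins of diagonally perturbed
multivariable feedback systems, {\em IEE Proc. D} {\bf129} (1982), 251--256.

\bibitem{SSS} M.~Scherer, O.M.~Shalit and E.~Shamovich, On the spectral radius
of operator tuples, arXiv:2605.09354.

\bibitem{Shamma} J.S.~Shamma, Robust stability with time-varying structured
uncertainty, {\em IEEE Trans. Automat. Control} {\bf39} (1994), 714--724.

\bibitem{SYZ} A.M.-C.~So, Y.~Ye and J.~Zhang, A unified theorem on SDP rank
reduction, {\em Math. Oper. Res.} {\bf33} (2008), 910--920.

\bibitem{Treil} S.~Treil, The gap between complex structured singular value
$\mu$ and its upper bound is infinite, preprint, available from the author's
page at Brown University.

\bibitem{Troeng} O.~Troeng, Five-full-block structured singular values of real
matrices equal their upper bounds, arXiv:2007.05222.

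\end{thebibliography}

\end{document}
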